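\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Power Regions of Multipoint Beamforming: A Characterization up to Limits, with Consequences for Two-Scale Storage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Base stations (BSs) with renewables can shift energy consumption among themselves through coordinated multi-point (CoMP) beamforming. This paper determines, up to limits, which energy trade-offs arise in this way under per-user SINR targets and no peak-power limit. For every feasible channel, the minimum transmit-energy bill is the minimum of a price-weighted squared norm over an affine subspace of a Hilbert space. Conversely, every such function of the prices is a limit of CoMP bills, at any prescribed SINR target, when the numbers of antennas and users may grow. Three consequences for energy management follow. First, every two-BS cluster is equivalent in energy terms to a continuum of non-interfering users, and this fails for three BSs. Second, with purchase price $\alpha$ and selling price $\beta$, price-aware beamforming saves at most $(\sqrt\alpha-\sqrt\beta)^2$ per unit of minimum transmit energy, and the constant is sharp. Third, beamforming pools the batteries of a cluster. Here we assume bounded i.i.d.\ inputs with known statistics, an irreducible channel, a fixed ahead-of-time tariff that real-time prices never improve on, and sufficient charging rates. For large capacity $C$ and storage efficiency $\eta\ge1-1/C$, an explicit two-scale controller is then within $O(C^{-4/3}\log C+(1-\eta)C)$ of the optimal cost, compared with the $O(1/C)$ guarantee of Lyapunov control for lossless batteries.
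\end{abstract}

\section{Introduction}

Cellular base stations (BSs) increasingly carry their own renewable energy sources (RES) and batteries. One BS may then be selling energy cheaply while its neighbor is buying at a high price. Coordinated multi-point (CoMP) transmission offers a remedy that needs no power line, because the beamformers can move transmit power toward the BS with a surplus \cite{XZ15,XZ16}. Wang \emph{et al.} \cite{W} combined this mechanism with ahead-of-time and real-time markets and leaky batteries. Their two-scale online control (TS-OC) has an optimality gap of $O(1/C)$ for lossless batteries of capacity $C$. Similar bounds hold for general storage networks \cite{Qin}, and regret bounds for a single store appear in \cite{AN}.

In all joint designs of this kind, the radio side enters through one object: the set of per-BS power vectors that meet the users' signal-to-interference-plus-noise ratio (SINR) targets. This \emph{power region} is convex, and its boundary can be computed by conic programming or uplink-downlink duality \cite{RF,Wie,YL,DY}. The theory of interference functions exploits monotonicity, homogeneity and concavity in such problems \cite{SB}. To our knowledge, however, it is not known which convex sets are power regions. The control analysis in \cite{W} uses no property of their shape, and so it does not say how far beamforming can stand in for a power line.

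This paper identifies the power regions up to limits, and applies the answer to the control problem of \cite{W}. Peak-power limits are assumed absent throughout. The main contributions are as follows.
\begin{itemize}
\item The minimum transmit-energy bill of every feasible cluster is the effective conductance of a possibly infinite network of resistors and ideal transformers, with the BS prices as conductances. Every such network is a limit of clusters, at any prescribed SINR target, if antennas and users may be added (Theorem~1). Consistency of price and power records with this class is a semidefinite condition (Corollary~1).
\item Every two-BS cluster has exactly the power region of a continuum of non-interfering users. For bounded price ratios, $O(\log(1/\epsilon))$ such users give relative accuracy $\epsilon$. With three BSs, interference creates new trade-offs (Theorem~2).
\item A sharp bound is given on the saving from price-aware beamforming, for arbitrary inputs and batteries (Theorem~3).
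\item For bounded i.i.d.\ inputs with known statistics, irreducible channels, a fixed ahead-of-time tariff no worse than real-time prices, and sufficient charging rates, the optimal cost is found to first order in $1/C$ when leakage is negligible. An explicit controller attains it (Theorem~4).
\end{itemize}

The class of functions that emerges is well known elsewhere. It goes back to Bessmertny\u{\i} in network synthesis \cite{Bes,KV}, and it describes the effective conductivity of composites \cite{Mil}. Its two-variable form is due to Bergman \cite{Ber} and to Kubo and Ando \cite{KA}. What is new here is that SINR-constrained beamforming belongs to this class and exhausts it. Membership is not evident, since the feasible beamformers form a curved set and not an affine one. The closest earlier idea we know is that iterating fixed-point equations of this type preserves Stieltjes transforms, as in random matrix theory \cite{HLN}.

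On the control side, gaps smaller than $O(1/C)$ are known for queueing networks whose dual function decreases away from a unique maximizer \cite{Nee,HN}. This condition can fail in a net-zero cluster, because the bill is homogeneous in the prices. Our treatment of that case borrows the idea of resource pooling from heavy-traffic theory \cite{HL}.

The rest of the paper is organized as follows. Section~II gives the models, Section~III characterizes the power regions, and Section~IV treats energy management. Section~V works out examples, and Section~VI concludes.

\emph{Notation.} $(\cdot)'$ and $(\cdot)^H$ denote transpose and conjugate transpose, $[a]^+:=\max\{a,0\}$, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is a coordinate vector. Vector inequalities are entrywise. A kernel $Z(\cdot,\cdot)$ is positive semidefinite (PSD) if all its finite matrices are PSD.

\section{System Models}

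\subsection{CoMP Downlink Transmissions}

A \emph{cluster} has $I$ BSs with $M$ antennas each, and $K\ge1$ single-antenna users. Let $\B_i$ be the projector onto the antennas of BS $i$, and put $\B_{\mathbf d}:=\sum_id_i\B_i$ for $\mathbf d\in\mathbb R^I$. User $k$ has channel $\mathbf h_k$, noise power $\sigma_k^2>0$ and target $\gamma_k>0$. Its beamformer $\mathbf w_k$ lies in a subspace $\mathcal S_k\subseteq\mathbb C^{MI}$ and must satisfy
\begin{equation}\label{sinr}
|\mathbf h_k^H\mathbf w_k|^2\ge\gamma_k\Big(\sum_l\mathbf w_l^H\mathbf R_{kl}\mathbf w_l+\sigma_k^2\Big)
\end{equation}
with given matrices $\mathbf R_{kl}\succeq0$. BS $i$ transmits power $P_{x,i}=\sum_k\mathbf w_k^H\B_i\mathbf w_k$.

The cluster is \emph{standard} if $\mathcal S_k=\mathbb C^{MI}$, $\mathbf R_{kk}=0$, and $\mathbf R_{kl}=\mathbf h_k\mathbf h_k^H$ for $l\ne k$. This is the model of \cite{W}. The general form also covers service by a subset of the BSs, estimation errors treated as noise, and dirty-paper coding in a fixed order. All clusters are assumed feasible.

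\subsection{Two-Scale Energy Trading and Storage}

Time is divided into intervals of $T$ slots, and the cluster may change in every slot. At the start of interval $n$, BS $i$ learns its RES amount $A_{i,n}$ and chooses a supply $E_i[n]\in\mathbb R$. It pays
\[
\alpha_n^{\rm lt}[E_i[n]-A_{i,n}]^+-\beta_n^{\rm lt}[A_{i,n}-E_i[n]]^+ .
\]
In slot $t$ of that interval it charges $P_{b,i}(t)$ and buys $P_i(t)$ in real time, subject to
\[
P_c+P_{x,i}(t)+P_{b,i}(t)=E_i[n]/T+P_i(t).
\]
Here $P_c$ is the circuit power. The real-time cost is $\alpha_t[P_i(t)]^+-\beta_t[-P_i(t)]^+$, with $\alpha_t>\beta_t>0$. The battery obeys
\[
C_i(t+1)=\eta C_i(t)+P_{b,i}(t)\in[0,C],\quad|P_{b,i}(t)|\le P_b^{\max}
\]
with $\eta\in(0,1]$. Let $\Phi^{opt}$ be the infimum, over causal policies, of the upper limit of the average expected cost per slot.

\subsection{The Transmit-Energy Bill}

The power region $\mathcal P$ consists of all $\mathbf p$ such that $P_{x,i}\le p_i$, $\forall i$, for some feasible beamformers. It is closed. It is also convex, since \eqref{sinr} becomes a second-order cone constraint after a phase rotation \cite{Wie}. The \emph{bill} at prices $\la\in\mathbb R_{++}^I$ is
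\[
f(\la):=\min_{\mathbf p\in\mathcal P}\la'\mathbf p .
\]
We write $F:=f(\mathbf 1)$ for the minimum total power, and add a subscript $t$ for the cluster of slot $t$.

The bill determines $\mathcal P$. It is increasing and homogeneous of degree one, so
\begin{equation}\label{lip}
|\log f(\la)-\log f(\bmu)|\le\max_i|\log(\lambda_i/\mu_i)| .
\end{equation}
Hence bills that converge on a dense set converge everywhere.

Given the ahead-of-time and battery decisions, put $\ell_i:=P_c+P_{b,i}(t)-E_i[n]/T$. By the minimax theorem, the least real-time cost of slot $t$ is
\begin{equation}\label{slot}
\max_{\la\in[\beta_t,\alpha_t]^I}\{f_t(\la)+\la'\bm\ell\}.
\end{equation}
The control problem thus sees the radio system only through the bills.

\section{Characterization of the Power Regions}

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_I$ be a sum of real Hilbert spaces. We again write $\B_i$ for the projector onto $\mathcal H_i$. Define $\mathfrak B$ as the class of functions
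\begin{equation}\label{net}
f(\la)=\min_{x\in\mathcal X}\sum_i\lambda_i\|x_i\|^2
\end{equation}
where $\mathcal X\subseteq\mathcal H$ is a closed affine subspace. This is the Dirichlet principle for a network of resistors and ideal transformers: $x_i$ lists the voltages across the resistors of conductance $\lambda_i$.

Let $\mathcal L$ be the direction space of $\mathcal X$. The minimizer $x(\la)$ is the unique point of $\mathcal X$ with $\B_{\la}x(\la)\perp\mathcal L$. It is analytic in $\la$, and $\partial_if(\la)=\|x_i(\la)\|^2$.

\subsection{The Uplink Fixed Point}

We first recall uplink-downlink duality \cite{RF,YL}, with a proof in the form needed. Put $s_k:=\gamma_k\sigma_k^2$, $\mathbf Q_{lk}:=\gamma_k\mathbf R_{kl}$, and $\mathcal U_l:=\{\mathbf u\in\mathcal S_l:\mathbf h_l^H\mathbf u=1\}$. Up to a phase, $\mathbf w_l=\sqrt{\pi_l}\,\mathbf u_l$ with $\mathbf u_l\in\mathcal U_l$. Define
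\[
D_{lk}:=\mathbf u_l^H\mathbf Q_{lk}\mathbf u_l,\qquad c_l:=\mathbf u_l^H\B_{\la}\mathbf u_l>0 .
\]
Then \eqref{sinr} reads $\bm\pi'\ge\mathbf s'+\bm\pi'\mathbf D$, and the cost is $\bm\pi'\mathbf c$.

\begin{lemma}
For every optimal solution at prices $\la$, the matrix $\mathbf D$ has spectral radius below one and $\bm\pi'=\mathbf s'(\mathbf I-\mathbf D)^{-1}$. The vector $\mathbf q:=(\mathbf I-\mathbf D)^{-1}\mathbf c$ satisfies
\begin{equation}\label{fix}
q_l=\min_{\mathbf u\in\mathcal U_l}\mathbf u^H\Big(\B_{\la}+\sum_kq_k\mathbf Q_{lk}\Big)\mathbf u,\quad\forall l
\end{equation}
with the minimum attained at $\mathbf u_l$. Conversely, any solution $\mathbf q>0$ of \eqref{fix} implies feasibility and $f(\la)=\mathbf s'\mathbf q$.
\end{lemma}

\begin{IEEEproof}
A slack constraint would allow us to lower some $\pi_k$. Hence $\bm\pi'=\mathbf s'+\bm\pi'\mathbf D$ with $\bm\pi,\mathbf s>0$, which gives the first two claims and $f=\mathbf s'\mathbf q$. The right side of \eqref{fix}, evaluated at $\mathbf u_l$, equals $q_l$.

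Suppose another direction did better for some $l$. Substituting it gives $\tilde{\mathbf c}+\tilde{\mathbf D}\mathbf q\le\mathbf q$, strictly in row $l$. Then $\tilde{\mathbf D}\mathbf q<\mathbf q$, so $\tilde{\mathbf D}$ has spectral radius below one. The powers $\mathbf s'(\mathbf I-\tilde{\mathbf D})^{-1}$ are feasible and cost less than $\mathbf s'\mathbf q$, a contradiction.

Conversely, the minimizers in \eqref{fix} give $\mathbf q=\mathbf c+\mathbf D\mathbf q$, and hence a feasible point of cost $\mathbf s'\mathbf q$. Any feasible point has $\tilde{\mathbf c}\ge(\mathbf I-\tilde{\mathbf D})\mathbf q$, so its cost is at least $\tilde{\bm\pi}'(\mathbf I-\tilde{\mathbf D})\mathbf q\ge\mathbf s'\mathbf q$.
\end{IEEEproof}

For a standard cluster, put $\tau_k:=\gamma_kq_k$ and $\bm\Sigma:=\B_{\la}+\sum_k\tau_k\mathbf h_k\mathbf h_k^H$. Then $\mathbf u_k\propto\bm\Sigma^{-1}\mathbf h_k$, and \eqref{fix} becomes
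\begin{equation}\label{std}
\tau_k\mathbf h_k^H\bm\Sigma^{-1}\mathbf h_k=\frac{\gamma_k}{1+\gamma_k},\qquad f(\la)=\sum_k\sigma_k^2\tau_k .
\end{equation}

\subsection{From Clusters to Networks}

The key step is to polarize the power-control formula between two different price vectors.

\begin{proposition}
For every cluster there are real symmetric PSD kernels $Z_1,\dots,Z_I$ on $\mathbb R_{++}^I$ such that
\begin{equation}\label{ker}
f(\la)=\sum_i\lambda_iZ_i(\la,\bmu)\quad\text{for all }\la,\bmu .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix an optimal solution for each price vector, and define
\begin{align*}
D_{lk}(\la,\bmu)&:=\mathbf u_l(\bmu)^H\mathbf Q_{lk}\mathbf u_l(\la),\\
c_{l}^{(i)}(\la,\bmu)&:=\mathbf u_l(\bmu)^H\B_i\mathbf u_l(\la).
\end{align*}
Each of these is a Gram kernel, hence Hermitian PSD.

If $\mathbf u$ minimizes a positive definite form $\mathbf u^H\mathbf G\mathbf u$ on a complex affine set, then $\mathbf v^H\mathbf G\mathbf u=\mathbf u^H\mathbf G\mathbf u$ for every $\mathbf v$ in that set. The set $\mathcal U_l$ does not depend on the prices, so we may apply this to \eqref{fix} with $\mathbf v=\mathbf u_l(\bmu)$. This gives
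\begin{equation}\label{pol}
\mathbf q(\la)=\sum_i\lambda_i\mathbf c^{(i)}(\la,\bmu)+\mathbf D(\la,\bmu)\mathbf q(\la).
\end{equation}

Sums and products of PSD kernels are PSD, by the Schur product theorem. Each entry of $\mathbf D(\la,\bmu)^n$ is therefore a PSD kernel, and so
\[
|[\mathbf D(\la,\bmu)^n]_{lk}|^2\le[\mathbf D(\la,\la)^n]_{lk}\,[\mathbf D(\bmu,\bmu)^n]_{lk}.
\]
The right side decays geometrically in $n$ by Lemma~1. Thus
\[
Z_i(\la,\bmu):={\rm Re}\sum_{n\ge0}\mathbf s'\mathbf D(\la,\bmu)^n\mathbf c^{(i)}(\la,\bmu)
\]
converges and is a real symmetric PSD kernel. Iterating \eqref{pol}, multiplying by $\mathbf s'$, and taking real parts gives \eqref{ker}.
\end{IEEEproof}

The $n$th term of the series collects the chains of $n$ interference events. Each chain adds coordinates to the Hilbert space, which is why that space is in general infinite-dimensional.

\subsection{From Networks to Clusters}

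\begin{proposition}
Fix $\gamma>0$. Every $f\in\mathfrak B$ is a pointwise limit of bills of standard clusters with $I$ BSs in which all users have target $\gamma$.
\end{proposition}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Main Theorem}

\begin{theorem}
Fix $I\ge1$ and $\gamma>0$. For $f:\mathbb R_{++}^I\to\mathbb R$, the following are equivalent, where the numbers of antennas and users are unrestricted.
\begin{enumerate}
\item[(a)] $f$ is a pointwise limit of bills of standard clusters with common target $\gamma$.
\item[(b)] $f$ is a pointwise limit of finite mean bills of random clusters of the general form \eqref{sinr}.
\item[(c)] $f$ satisfies \eqref{ker} for some real symmetric PSD kernels.
\item[(d)] $f\in\mathfrak B$.
\end{enumerate}
In particular, the bill of each individual cluster has the form \eqref{net}, and its power region is exactly
\begin{equation}\label{reg}
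\mathcal P=\{\mathbf p:\ \exists x\in\mathcal X\text{ with }\|x_i\|^2\le p_i,\ \forall i\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Clearly (a) implies (b), and (d) implies (a) by Proposition~2.

\emph{(b) implies (c).} Functions satisfying (c) form a convex cone. This cone is closed under pointwise limits. Indeed,
\[
|Z_i(\la,\bmu)|^2\le f(\la)f(\bmu)/(\lambda_i\mu_i),
\]
so the kernels of a convergent sequence have a pointwise cluster point by Tychonoff's theorem. The cone contains every bill by Proposition~1. It contains every finite mean bill by the law of large numbers and \eqref{lip}.

\emph{(c) implies (d).} This step is standard \cite{KV}. Write $Z_i(\la,\bmu)=\langle x_i(\la),x_i(\bmu)\rangle$, and let $\mathcal X$ be the closed affine hull of all the points $x(\bmu)$. By \eqref{ker}, $\langle\B_{\la}x(\la),x(\bmu)-x(\la)\rangle=0$ for all $\bmu$. So $x(\la)$ is the minimizer in \eqref{net}, and the minimum is $f(\la)$.

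Finally, both sides of \eqref{reg} are convex, upward-closed subsets of $\mathbb R_+^I$. Both are closed, the right side by weak compactness. A point outside such a set can be strictly separated from it by a positive price vector. The two sets have the same bill, so they coincide.
\end{IEEEproof}

It follows that the optimal power vector is unique and equals $\mathbf p(\la):=\nabla f(\la)$. It also follows that $f$ is analytic, so its values on any open set of prices determine the whole region.

\begin{corollary}
Let $(\la^j,\mathbf p^j)$, $j=1,\dots,S$, be given with $\la^j>0$. Some $f\in\mathfrak B$ has $\nabla f(\la^j)=\mathbf p^j$ for all $j$ if and only if there are real PSD $S\times S$ matrices $\mathbf Z_i$ with
\[
[\mathbf Z_i]_{jj}=p_i^j,\quad\sum_i\lambda_i^j[\mathbf Z_i]_{jk}=(\la^j)'\mathbf p^j,\quad\forall i,j,k.
\]
In that case, standard clusters with any prescribed target reproduce the records arbitrarily closely.
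\end{corollary}

\begin{IEEEproof}
For necessity, take the Gram matrices of the vectors $x_i(\la^j)$. For sufficiency, repeat the step from (c) to (d) on the $S$ points. The last claim follows from Proposition~2, because pointwise convergence of differentiable concave functions to a differentiable limit implies convergence of the gradients.
\end{IEEEproof}

\begin{remark}
Corollary~1 is an analogue for beamforming of Afriat's test in demand theory \cite{Afr}. Suppose a planner has price and power records of a fixed cluster, or of its fading average, but no channel knowledge. Adding one unknown record gives two semidefinite programs that bound the bill at a new price. These bounds are the best possible over $\mathfrak B$.
\end{remark}

\section{Consequences for Energy Management}

\subsection{Clusters With Two Base Stations}

A lone user with $\gamma\sigma^2=s$ and squared channel norms $g_i$ to the BSs has bill $s/\sum_i(g_i/\lambda_i)$. The bills of non-interfering users add.

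\begin{theorem}
(i) For every cluster with $I=2$, there is a measure $\nu$ on $[0,1]$ of mass $F$ such that
\begin{equation}\label{spec}
f(\la)=\int_0^1\frac{d\nu(\theta)}{\theta/\lambda_1+(1-\theta)/\lambda_2}.
\end{equation}
(ii) For each $k\ge1$, some system of at most $k$ non-interfering users has a bill $f^{(k)}$ with
\[
(1-4\varrho^{2k})f\le f^{(k)}\le f,\qquad\varrho:=\frac{\sqrt R-1}{\sqrt R+1},
\]
whenever the ratio of the two prices lies in $[1/R,R]$. If $\alpha_t/\beta_t\le R$, substituting these users changes the cost \eqref{slot} by at most $4\varrho^{2k}\alpha_tF_t$.

(iii) For $I\ge3$, some standard cluster has a bill that is not a limit of bills of non-interfering users.
\end{theorem}

\begin{IEEEproof}
(i) We follow the spectral argument used for composites \cite{Mil}. Let $x^\circ:=x(\mathbf 1)$, and let $\Pi$ project onto $\mathcal L^\perp$. The vector $y:=\B_{\la}x(\la)$ lies in $\mathcal L^\perp$ and satisfies $\Pi\B_{\la}^{-1}y=x^\circ$. Hence
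\[
f(\la)=\langle x^\circ,y\rangle=\langle x^\circ,(\Pi\B_{\la}^{-1}\Pi)^{-1}x^\circ\rangle .
\]
On $\mathcal L^\perp$ we have $\Pi\B_{\la}^{-1}\Pi=\Theta/\lambda_1+(1-\Theta)/\lambda_2$, where $\Theta:=\Pi\B_1\Pi$ has spectrum in $[0,1]$. Take $\nu$ to be the spectral measure of $\Theta$ at $x^\circ$.

(ii) Let $\nu_k$ be the $k$-point Gauss rule of $\nu$, or $\nu$ itself if it is supported on at most $k$ points. It has positive weights and nodes in $[0,1]$, and it is exact up to degree $2k-1$ \cite{GM}. Each node is a lone user.

Write $\zeta$ for the denominator in \eqref{spec}. For any polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$, the function $(1-\psi(\zeta)^2)/\zeta$ is integrated exactly. Thus
\[
f-f^{(k)}=\int\frac{\psi(\zeta)^2}{\zeta}\,d\nu-\int\frac{\psi(\zeta)^2}{\zeta}\,d\nu_k .
\]
Choosing $\psi$ to vanish at the nodes gives $f\ge f^{(k)}$. The scaled Chebyshev polynomial has $|\psi|\le2\varrho^k$ on the range of $\zeta$, which gives the other bound. The last claim follows from \eqref{slot} and $f_t\le\alpha_tF_t$ on the price box.

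(iii) The bill of a lone user has nonnegative mixed second derivatives, so it is supermodular. Sums and limits preserve this property. The subspace $\mathcal X=\{(z,z,1-z):z\in\mathbb R\}$ gives
\[
f(\la)=\frac{(\lambda_1+\lambda_2)\lambda_3}{\lambda_1+\lambda_2+\lambda_3},
\]
for which $\partial_1\partial_2f<0$. By Theorem~1, some standard cluster therefore has a bill that is not supermodular.
\end{IEEEproof}

\subsection{The Value of Price-Aware Beamforming}

Call the beamformers \emph{price-blind} if they minimize total power. With this choice, the batteries can be controlled separately.

\begin{theorem}
Let the channels, prices and RES be arbitrary. Take any policy, keep its ahead-of-time and battery decisions, and make its beamformers price-blind. The cost of slot $t$ rises by at most
\[
(\sqrt{\alpha_t}-\sqrt{\beta_t})^2F_t .
\]
The constant cannot be lowered, even when the best price-blind policy is compared with $\Phi^{opt}$.
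\end{theorem}

\begin{IEEEproof}
Drop the index $t$, and put $\mathbf p^\circ:=\mathbf p(\mathbf 1)$. By \eqref{slot}, it suffices to bound $\la'\mathbf p^\circ-f(\la)$ on $[\beta,\alpha]^I$. Every $x\in\mathcal X$ has $\langle x^\circ,x\rangle=F$. Cauchy--Schwarz then gives $F^2\le f(\la)\sum_ip_i^\circ/\lambda_i$.

The rest is the Shisha--Mond inequality \cite{SM}. On $[\beta,\alpha]$ we have $1/\lambda\le(\alpha+\beta-\lambda)/(\alpha\beta)$. With $\omega:=\alpha+\beta-\la'\mathbf p^\circ/F>0$, it follows that $f(\la)\ge F\alpha\beta/\omega$. Hence
\[
\frac{\la'\mathbf p^\circ-f(\la)}{F}\le\alpha+\beta-\omega-\frac{\alpha\beta}{\omega}\le(\sqrt\alpha-\sqrt\beta)^2 .
\]

For sharpness, take two BSs and one static user with $g_1=1-g_2=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. Let both markets have constant prices $\alpha,\beta$. Give BS~1 no RES and BS~2 a large constant supply. The average cost of any policy is at least a constant plus the average of $\alpha P_{x,1}+\beta P_{x,2}$, with equality for idle batteries. This weighted power is $(\alpha+\beta-\sqrt{\alpha\beta})F$ for price-blind beamformers and $\sqrt{\alpha\beta}\,F$ at the optimum.
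\end{IEEEproof}

\subsection{Battery Pooling}

Theorem~3 limits large transfers. Small transfers behave differently, because their loss is quadratic, as in a power line. Call a standard cluster \emph{irreducible} if the span of its channels is not invariant under $\sum_{i\in\mathcal J}\B_i$ for any nonempty proper subset $\mathcal J$ of the BSs. For $K<MI$, each such invariance defines a proper algebraic subset of the $K$-dimensional subspaces. Irreducibility then holds almost surely under any channel density.

\begin{lemma}
For every cluster, the matrix $\mathbf J:=-\nabla^2f(\la)$ is PSD and $\mathbf J\la=\mathbf 0$. For every $\mathbf d\in\mathbb R^I$, there is $\bm\epsilon\ge0$ with
\[
\mathbf p(\la)-\mathbf J\mathbf d+\bm\epsilon\in\mathcal P,\qquad\la'\bm\epsilon=\tfrac12\mathbf d'\mathbf J\mathbf d .
\]
If the cluster is irreducible, then $\mathbf J$ has rank $I-1$ at every $\la$.
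\end{lemma}

\begin{IEEEproof}
Let $x:=x(\la)$, and let $y(\mathbf d)\in\mathcal L$ be its derivative in direction $\mathbf d$. Differentiating the optimality condition gives $\B_{\la}y(\mathbf d)+\B_{\mathbf d}x\perp\mathcal L$. Since $p_i=\|x_i\|^2$,
\[
-(\mathbf J\mathbf d)_i=2\langle\B_ix,y(\mathbf d)\rangle=-2\langle\B_{\la}y(\mathbf e_i),y(\mathbf d)\rangle .
\]
So $\mathbf d'\mathbf J\mathbf d=2\langle\B_{\la}y(\mathbf d),y(\mathbf d)\rangle$, and $y(\la)=0$. Apply \eqref{reg} to $x+y(\mathbf d)$, with $\epsilon_i:=\|y_i(\mathbf d)\|^2$.

Now suppose $\mathbf J\mathbf d=\mathbf 0$. Then $y(\mathbf d)=0$, so $x$ is also optimal at $\bmu:=\la+\varepsilon\mathbf d$ for small $\varepsilon>0$. The same beamformers are therefore optimal at $\la$ and $\bmu$.

Let $\mathcal V$ be the span of the channels. At prices $\la$, the optimal beamformers span $\bm\Sigma^{-1}\mathcal V$. This equals $\B_{\la}^{-1}\mathcal V$, because $\bm\Sigma$ maps the latter into $\mathcal V$. Hence $\B_{\la}^{-1}\mathcal V=\B_{\bmu}^{-1}\mathcal V$. Thus $\mathcal V$ is invariant under $\B_{\bmu}\B_{\la}^{-1}$ and under its spectral projectors. Irreducibility forces $\bmu\propto\la$, and so $\mathbf d\propto\la$.
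\end{IEEEproof}

We make the following assumptions.
\begin{itemize}
\item[A1)] The data of successive intervals are i.i.d.\ with a known law. The RES, the real-time prices and $F_t$ are bounded.
\item[A2)] The ahead-of-time prices are constants $\alpha>\beta>0$, and $\beta_t\le\beta<\alpha\le\alpha_t$ for all $t$.
\item[A3)] With positive probability, the cluster in the first slot of an interval is irreducible.
\end{itemize}

Define the net inflow of interval $n$ at prices $\la$ by
\[
\mathbf a_n(\la):=\mathbf A_n-\sum_{t=nT}^{(n+1)T-1}\big(P_c\mathbf 1+\mathbf p_t(\la)\big).
\]
The function $-\la'\E\mathbf a_n(\la)$ is concave, with gradient $-\E\mathbf a_n(\la)$. From now on, $\la$ is a maximizer of this function on $[\beta,\alpha]^I$. Put $\mathbf a_n:=\mathbf a_n(\la)$ and $\mathbf m:=-\E\mathbf a_n$. Optimality gives
\begin{equation}\label{kkt}
m_i>0\Rightarrow\lambda_i=\alpha,\qquad m_i<0\Rightarrow\lambda_i=\beta .
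\end{equation}

The cluster is \emph{net-zero} if $\mathbf m=\mathbf 0$. Let $i_+$ and $i_-$ index a largest and a smallest entry of $\la$. Put $\rho_+:=\alpha/\lambda_{i_+}$ and $\rho_-:=\beta/\lambda_{i_-}$, so that $\rho_-\le1\le\rho_+$. Define
\begin{equation}\label{star}
\Phi^\star:=\begin{cases}\la'\mathbf m/T,&\mathbf m\ne\mathbf 0,\\[1mm]
\dfrac{(\rho_+-\rho_-)\,{\rm Var}(\la'\mathbf a_n)}{2TC\,\la'\mathbf 1},&\mathbf m=\mathbf 0 .\end{cases}
\end{equation}
The second line is the first-order cost of a \emph{single} battery of capacity $C\la'\mathbf 1$. That battery absorbs the weighted inflow of the whole cluster, buys at $\rho_+$, and sells at $\rho_-$.

Let $\chi_n=1$ if the matrix $\mathbf J$ of the first slot of interval $n$ satisfies $\mathbf z'\mathbf J\mathbf z\ge e_0\|\mathbf z\|^2$ for all $\mathbf z\perp\la$, and let $\chi_n=0$ otherwise. By A3) and Lemma~2, we can fix $e_0>0$ with $\bar\chi:=\E\chi_n>0$. Put
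\[
\kappa:=C^{-4/3},\qquad r:=c_0\sqrt{\kappa^{-1}\log C},
\]
and let $\langle\cdot\rangle_r$ denote radial projection onto the ball of radius $r$. The pooled-battery (PB) controller keeps a scalar queue $y_n$ and an imbalance vector $\mathbf z_n\perp\la$. It operates as follows.

\begin{itemize}
\item \textbf{Initialization}: If $\mathbf m=\mathbf 0$, set $\mathbf v:=\mathbf 1/(\la'\mathbf 1)$, $\bar{\mathbf x}:=2r\mathbf 1$ and $Y':=(C-4r)\la'\mathbf 1$. Otherwise, pick $i$ with $m_i\ne0$, and set $\mathbf v:=\mathbf e_i/\lambda_i$ and $\bar{\mathbf x}:=(C/2)\mathbf 1$. Bring the batteries to $\bar{\mathbf x}$, and start from $y_0=0$, $\mathbf z_0=\mathbf 0$.

\item \textbf{Ahead-of-time energy planning}: Set $\mathbf E[n]=\mathbf A_n+\mathbf m+\bm\delta_n$. If $\mathbf m\neq\mathbf 0$, take $\bm\delta_n:=-\kappa y_n\mathbf v$. If $\mathbf m=\mathbf 0$, take
\[
\bm\delta_n:=[-y_n]^+\mathbf e_{i_+}/\lambda_{i_+}-[y_n-Y']^+\mathbf e_{i_-}/\lambda_{i_-}.
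\]

\item \textbf{Energy balancing and beamforming}: In each slot, beamform optimally for the prices $\la$. Let the batteries absorb $\mathbf E[n]/T-P_c\mathbf 1-\mathbf p_t(\la)$, and replace leakage by real-time purchases. If $\chi_n=1$, modify the first slot. Use beamformers with powers at most $\mathbf p_t(\la)+\kappa\mathbf z_n+\varepsilon\mathbf 1$, where $\varepsilon\ge0$ is minimal. Draw the extra $\kappa\mathbf z_n$ from the batteries, and settle the rest in real time.

\item \textbf{Queue updates}: With $\mathbf g_n:=\mathbf a_n+\mathbf m+\bm\delta_n$, set
\begin{align*}
\mathbf z_{n+1}&=\big\langle(1-\kappa\chi_n)\mathbf z_n+(\mathbf I-\mathbf v\la')\mathbf g_n\big\rangle_r,\\
y_{n+1}&=\begin{cases}y_n+\la'\mathbf g_n,&\mathbf m=\mathbf 0,\\
\langle y_n+\la'\mathbf g_n\rangle_r,&\mathbf m\ne\mathbf 0.\end{cases}
\end{align*}
If a projection is active, trade in the last slot so that the battery levels become $\bar{\mathbf x}+y_{n+1}\mathbf v+\mathbf z_{n+1}$.
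\end{itemize}

\begin{theorem}
Suppose A1)--A3) hold. There are constants $c_0,P_0,C_0$, independent of $C$ and $\eta$, with the following property. If $C\ge C_0$, $P_b^{\max}\ge P_0$ and $(1-\eta)C\le1$, then the PB controller is feasible, and its average cost $\Phi^{\rm PB}$ satisfies
\begin{align*}
\Phi^\star-O(C^{-2})&\le\Phi^{opt}\le\Phi^{\rm PB}\\
&\le\Phi^\star+O\big(C^{-4/3}\log C+(1-\eta)C\big).
\end{align*}
The implied constants depend only on the law of the inputs, $T$ and $P_c$.
\end{theorem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
Consider a net-zero cluster with lossless batteries and $\Phi^\star>0$. The whole optimal cost is of order $1/C$, so an $O(1/C)$ gap does not give optimality even to first order. Theorem~4 gives $\Phi^{\rm PB}/\Phi^{opt}\to1$, using at most two beamforming problems per slot. Unlike the TS-OC, the PB controller needs the law of the inputs to compute its parameters. We do not claim that the exponent $4/3$ is best possible.
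\end{remark}

\section{Analytical Examples}

\emph{Infinite networks are needed.} Take two single-antenna BSs and two users with $\mathbf h_1=(1,1)'$, $\mathbf h_2=(1,-1)'$ and $\gamma_k=\sigma_k^2=1$. The values $\tau_1=\tau_2=\sqrt{\lambda_1\lambda_2}/2$ solve \eqref{std}. Hence $f(\la)=\sqrt{\lambda_1\lambda_2}$, and $\mathcal P=\{\mathbf p>0:p_1p_2\ge1/4\}$. A finite-dimensional $\mathcal X$ always gives a rational bill, so none represents this cluster. The measure in \eqref{spec} is the arcsine law.

\emph{The tariff of \cite{W}.} The simulations there use two BSs and $\beta_t=0.3\alpha_t$. By Theorem~2, three non-interfering users reproduce the bill of any such cluster to within $0.25\%$ on the price box, whatever the numbers of antennas and users. By Theorem~3, price-aware beamforming saves at most $0.205\,\alpha_tF_t$ per slot.

\emph{The pooling gain.} Under A1)--A3), take a static, lossless, net-zero cluster with $\la\propto\mathbf 1$. Let the RES be independent across BSs, each with variance $\Omega>0$. Theorem~4 gives $\Phi^{opt}\sim(\alpha-\beta)\Omega/(2TC)$. The lower bound of Appendix~B, applied to each BS separately, shows that any price-blind policy pays at least $I$ times as much to first order. The same lower bound also holds if the BSs are joined by lossless lines. In this regime, beamforming is as good as such lines to first order.

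\section{Conclusions}

Without peak-power limits, the closure of the CoMP energy bills was identified with the class of network functions $\mathfrak B$. This gave an exact description of two-BS clusters and a sharp limit on the value of price-aware beamforming. Under A1)--A3), with sufficient charging rates and negligible leakage, it also gave a controller that is optimal to first order in $1/C$. Open directions include the regions attainable with a fixed number of antennas, pooling under general price dynamics or substantial leakage, and a PB controller that learns its parameters online.

\appendices
\section{Proof of Proposition 2}

The function $f\equiv0$ is obtained by letting the noise vanish, so assume $0\notin\mathcal X$.

\emph{Step 1: Reduction to finite dimension.} Let $\la^1,\la^2,\dots$ be dense in $\mathbb R_{++}^I$. Replace $\mathcal X$ by the affine hull of $x(\la^1),\dots,x(\la^S)$. The new function agrees with $f$ at these $S$ prices, and each block has dimension at most $S$. By \eqref{lip} and a diagonal choice, it suffices to treat $\mathcal X\subset\mathbb R^{MI}$.

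\emph{Step 2: A large common target.} Let $x^\circ$ be the point of $\mathcal X$ of least norm, and put $\mathbf h_1:=x^\circ/\|x^\circ\|^2$. Let $\mathbf h_2,\dots,\mathbf h_K$ be an orthonormal basis of the orthogonal complement of $\mathbb Rx^\circ+\mathcal L$. Then
\[
\mathcal X=\{x:\mathbf h_1'x=1,\ \mathbf h_k'x=0,\ k\ge2\}.
\]
Consider the standard cluster with these channels and common target $\varepsilon^{-2}$. Give it noise powers $\sigma_1^2=\varepsilon^2$ and $\sigma_k^2=\varepsilon^4$ for $k\ge2$. Denote its bill by $f_\varepsilon$.

The beamformers $\mathbf w_1=x(\la)$ and $\mathbf w_k=\varepsilon\mathbf h_k$ cause no interference and meet all targets. So $f_\varepsilon(\la)\le f(\la)+O(\varepsilon^2)$, and the optimal beamformers stay bounded as $\varepsilon\to0$.

By \eqref{sinr}, the optimal beamformers satisfy $|\mathbf h_1'\mathbf w_1|\ge1$ and $|\mathbf h_k'\mathbf w_1|\le\varepsilon|\mathbf h_k'\mathbf w_k|$ for $k\ge2$. After a phase rotation, any limit point $\mathbf w$ of $\mathbf w_1$ has $\mathbf h_1'\mathbf w=s\ge1$ and ${\rm Re}\,\mathbf w/s\in\mathcal X$. Thus $\mathbf w^H\B_{\la}\mathbf w\ge f(\la)$, and $f_\varepsilon(\la)\to f(\la)$.

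\emph{Step 3: The prescribed target.} We split each user into a tight frame of users, a device familiar from CDMA sequence design \cite{VAT}. Put $b:=\gamma/(1+\gamma)$. Choose integers $L\ge N$ with $Lb/N<1$, and define $\varepsilon$ by $1/(1+\varepsilon^2)=Lb/N$. Such $\varepsilon$ can be arbitrarily small.

Take unit vectors $\mathbf v_1,\dots,\mathbf v_L\in\mathbb C^N$ with $\sum_j\mathbf v_j\mathbf v_j^H=(L/N)\mathbf I$. The normalized columns of the first $N$ rows of the $L$-point Fourier matrix will do. Form a cluster with $MN$ antennas per BS and users $(k,j)$. User $(k,j)$ has channel $\mathbf h_k\otimes\mathbf v_j$, noise power $\sigma_k^2/N$ and target $\gamma$.

Let $\{\tau_k\}$ solve \eqref{std} for the cluster of Step~2, and put $\tau_{kj}:=N\tau_k/L$. The new matrix in \eqref{std} is $\bm\Sigma\otimes\mathbf I$. The left side of the equation for user $(k,j)$ is therefore $(N/L)(Lb/N)=b$. By the converse part of Lemma~1, the new cluster is feasible. Its bill is $\sum_{k,j}\tau_{kj}\sigma_k^2/N=f_\varepsilon(\la)$. \hfill$\blacksquare$

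\section{Proof of Theorem 4}

Put $\xi_n:=\la'(\mathbf a_n+\mathbf m)$. These variables are i.i.d.\ with mean zero and variance $\Omega:={\rm Var}(\la'\mathbf a_n)$. Since $\beta\,\mathbf 1'\mathbf p_t(\la)\le f_t(\la)\le\alpha F_t$, the $\mathbf a_n$ are bounded. Let $|\xi_n|\le B$.

\emph{Step 1: Lower bound.} Consider any causal policy, and put $U_n:=\sum_i\lambda_iC_i(nT)$. Then $U_n\in[0,Y]$ with $Y:=C\la'\mathbf 1$.

For $\rho\in[\rho_-,\rho_+]$ we have $\rho\lambda_i\in[\beta,\alpha]$. By A2), a net purchase $e$ at BS $i$ then costs at least $\rho\lambda_ie$ in either market. The weighted transmit power of slot $t$ is at least $f_t(\la)$, and leakage only removes energy. Hence the cost of interval $n$ is at least
\begin{equation}\label{low}
\rho\,(U_{n+1}-U_n-\la'\mathbf a_n)\quad\text{for every }\rho\in[\rho_-,\rho_+].
\end{equation}
Taking $\rho=1$ and averaging gives $\Phi^{opt}\ge\la'\mathbf m/T$.

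If $\mathbf m=\mathbf 0$, define
\[
h(U):=-\rho_+U+\frac{(\rho_+-\rho_-)(U+B)^2}{2(Y+2B)} .
\]
On $[-B,Y+B]$, the negative of its derivative lies in $[\rho_-,\rho_+]$. Use that value at $U_n+\xi_n$ as $\rho$ in \eqref{low}. By convexity, the cost is at least $h(U_n+\xi_n)-h(U_{n+1})$. Since $\xi_n$ is independent of $U_n$,
\[
\E h(U_n+\xi_n)=\E h(U_n)+\frac{(\rho_+-\rho_-)\Omega}{2(Y+2B)} .
\]
Summing over $n$ gives $\Phi^{opt}\ge\Phi^\star-O(C^{-2})$.

\emph{Step 2: Feasibility.} Without projections, the vector $\bar{\mathbf x}+y_n\mathbf v+\mathbf z_n$ changes by $\mathbf g_n-\kappa\chi_n\mathbf z_n$. This is exactly what the batteries absorb in interval $n$. So this vector is the battery state at the start of every interval.

We always have $\|\mathbf z_n\|\le r$. If $\mathbf m=\mathbf 0$, then $y_n\in[-B,Y'+B]$, and otherwise $|y_n|\le r$. Since $r=o(C)$, the levels lie in $[r/2,C-r/2]$ at interval boundaries for large $C$.

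The quantities $\mathbf g_n$, $\kappa r$, the projection corrections and the leakage are all $O(1)$, uniformly in $C$. So the per-slot battery actions are bounded by a constant $P_0$, and the levels stay in $[0,C]$ within each interval. The initial charging takes finite time and does not affect the average cost.

\emph{Step 3: Projections are rare.} Put $N:=\lceil2/(\bar\chi\kappa)\rceil$ and $\hat{\mathbf g}_n:=(\mathbf I-\mathbf v\la')\mathbf g_n$. Let $\tilde{\mathbf z}_{n+1}$ be the argument of the projection that defines $\mathbf z_{n+1}$. A radial projection multiplies by a scalar in $[0,1]$. For $n\ge N$, unrolling the recursion gives
\[
\tilde{\mathbf z}_{n+1}=\sum_{j<N}\omega_j\hat{\mathbf g}_{n-j}+\mathbf z_{\rm old},
\]
where $1=\omega_0\ge\omega_1\ge\dots\ge0$ and $\|\mathbf z_{\rm old}\|\le r\exp(-\kappa\sum_{j<N}\chi_{n-j})$. Summation by parts yields
\begin{equation}\label{abel}
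\|\tilde{\mathbf z}_{n+1}\|\le\max_{j<N}\Big\|\sum_{k=n-j}^n\hat{\mathbf g}_k\Big\|+re^{-\kappa\sum_{j<N}\chi_{n-j}} .
\end{equation}

Fix a small $\epsilon>0$. Call the window $n-N<k\le n$ \emph{good} if two conditions hold. First, $\sum_k\chi_k\ge1/\kappa$. Second, every sum of consecutive vectors $\mathbf a_k+\mathbf m$ in the window has norm at most $\epsilon r$. By Hoeffding's inequality and its maximal form, a window fails to be good with probability at most
\[
e^{-\bar\chi^2N/2}+O(1)\,e^{-c\epsilon^2r^2/N}
\]
for a constant $c>0$. This is $O(C^{-2})$ once $c_0$ is large enough in terms of $\epsilon$.

Now consider a good window. If $\mathbf m\ne\mathbf 0$, then $(\mathbf I-\mathbf v\la')\bm\delta_k=\mathbf 0$, so the trades do not enter $\hat{\mathbf g}_k$. If $\mathbf m=\mathbf 0$, the queue $y_k$ is the walk with steps $\xi_k$, reflected at $0$ and $Y'$. All consecutive sums of the $\xi_k$ in the window are $O(\epsilon r)$, which is less than $Y'$, so reflection occurs at only one end. The total reflection is at most $B$ plus the largest such sum in absolute value. Hence $\sum_k\|\bm\delta_k\|=O(\epsilon r+1)$.

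In both cases, the first term of \eqref{abel} is at most $r/2$ for small $\epsilon$ and large $C$. The second term is at most $r/e$. So the projection is inactive on a good window.

When $\mathbf m\ne\mathbf 0$, we have $y_{n+1}=\langle(1-\kappa)y_n+\xi_n\rangle_r$, and the same argument applies with $\chi_n\equiv1$. Thus a projection is active with probability $O(C^{-2})$ in each interval $n\ge N$.

\emph{Step 4: Cost.} Consider real-time trades first. The projections cost $O(C^{-2})$ on average, and the leakage costs $O((1-\eta)C)$. When $\chi_n=1$, apply Lemma~2 with $\mathbf d:=-\kappa\mathbf J^\dagger\mathbf z_n$, where $\mathbf J^\dagger$ is the pseudoinverse. Since $\mathbf z_n\perp\la$, we have $-\mathbf J\mathbf d=\kappa\mathbf z_n$. The shift therefore needs only
\[
\varepsilon\le\frac{\kappa^2r^2}{2e_0\beta}=O(C^{-4/3}\log C).
\]

Next consider the ahead-of-time trades. Suppose $\mathbf m\ne\mathbf 0$. Since $\kappa r\to0$, the correction $\bm\delta_n$ does not change the sign of $m_i$ for large $C$. By \eqref{kkt}, the cost of interval $n$ is $\la'\mathbf m-\kappa y_n$. Averaging the recursion for $y_n$ shows that the long-run mean of $\kappa y_n$ equals that of the projection correction, which is $O(C^{-2})$.

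Suppose $\mathbf m=\mathbf 0$. Put $b_n^+:=[-y_n]^+$ and $b_n^-:=[y_n-Y']^+$. The cost of interval $n$ is $\rho_+b_n^+-\rho_-b_n^-$. Since $y_n$ is bounded and $\E\xi_n=0$, the long-run means of $b_n^+$ and $b_n^-$ agree.

Let $\hat y_n:=y_n+b_n^+-b_n^-$. Then $\E y_{n+1}^2=\E\hat y_n^2+\Omega$, and $y_n^2-\hat y_n^2\ge2Y'b_n^-$. The long-run mean of $b_n^-$ is therefore at most $\Omega/(2Y')$. The average ahead-of-time cost per interval is at most
\[
\frac{(\rho_+-\rho_-)\Omega}{2Y'}=T\Phi^\star+O(r/C^2).
\]
Finally, $r/C^2=O(C^{-4/3}\sqrt{\log C})$. Adding the real-time terms completes the proof. \hfill$\blacksquare$

\end{document}
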